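# Discrete-time traffic assignment with periodic planning horizon and linear travel times: a sharp threshold for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the periodic system optimal traffic assignment model of Nahapetyan and Lawphongpanich as its time step tends to zero. Networks are acyclic and travel times are linear. If an explicit bound on the flow rate that can reach each arc is below the arc's capacity, and the model's occupancy limits are large enough, the optimal delay converges at first order to the continuous-time optimum. This threshold is sharp. When the bound may exceed capacity by any fixed margin, convergence fails on an open set of instances. With no limit on the margin, the model can underestimate delay by an arbitrary factor on four arcs with one constant demand. With two constant demands, it can overload a cut by a factor exponential in the number of arcs. The cause is a periodic pattern in which an arc gathers a fixed share of its cars into platoons that each leave in a single time step. With the model's optional First-In-First-Out constraints, delay can instead be overestimated by an arbitrary factor.

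**Keywords** Dynamic traffic assignment · Periodic planning horizon · System optimum · Discretization error

## 1 Introduction

Since the work of Friesz et al. [5] in 1993, many dynamic traffic assignment models (see, e.g. [3, 6, 10, 11]) have let the time to traverse an arc depend on the number of cars on it at the moment of entry. Most of them start from an empty network. Nahapetyan and Lawphongpanich [8] remove this assumption by making the planning horizon periodic. They formulate a discrete-time system optimal problem, called DTDTA, and enclose its optimal value between those of two linear integer programs. The gap between the two vanishes with the time step $\delta$ (Theorem 2 in [8]). However, all three problems use the same step. The theorem does not say whether their values approach the least delay attainable in continuous time.

Earlier work suggests that they should, at least for a linear travel time $\alpha+\beta x$. On a horizon that starts empty, such a function guarantees the First-In-First-Out (FIFO) condition [5], the network loading problem is well posed [10, 11], and path delays depend continuously on departures [6, 11]. Convergence is known for a discretization in space [1] and for packet approximations of point queues [9]. Discretizing time is known to require care if FIFO is to be preserved (see, e.g. [2, 7]). To our knowledge, neither convergence nor its failure has been established for the periodic system optimum.

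This paper determines how far the approximation theorem in [8] extends in this direction. We assume throughout that the network is acyclic, that travel times are linear, and that demand rates are bounded. Except in Proposition 2, DTDTA is taken without its optional FIFO constraints. The answer depends on the *peak ratio* $\theta$, which compares a simple bound on the rate at which traffic can reach an arc with the arc's capacity $1/\beta$.

When $\theta<1$ and the occupancy limits are large enough, the error is $O(\delta)$ (Theorem 1). No larger constant can replace 1. For every $\theta_0>1$ there is an open set of instances with $\theta<\theta_0$ on which the discrete optimum stays a fixed amount below the continuous one (Theorem 2). When $\theta$ is unrestricted, the ratio of the two values is unbounded on a network with four arcs and one constant demand (Theorem 3). With two constant demands and $O(\log R)$ arcs, DTDTA can send $R$ times the capacity of a cut across that cut (Theorem 4). These statements hold for every sufficiently small step, and they apply to both bounding programs in [8].

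The examples combine two features of the model. Cars that enter an arc in the same step do not delay one another. This matters little if only $O(\delta)$ cars ever enter together, which is the case on a fixed horizon that starts empty (Proposition 1). On a periodic horizon, we show that an inflow barely above capacity can sustain platoons whose size does not shrink with $\delta$ (Lemma 5). These platoons can then cross a bottleneck at free-flow speed.

For the remainder, Sect. 2 states the discrete and continuous problems and Sect. 3 proves the error bound. Section 4 constructs the platoons, and Sect. 5 derives the lower bounds on the error. Section 6 gives a small numerical illustration and Sect. 7 concludes.

## 2 Periodic planning horizon in discrete and continuous time

Consider an acyclic network with arc set $A$, in which parallel arcs are allowed. Each origin-destination (OD) pair $k$ is joined by a path and has a bounded measurable demand rate $h^k\ge0$ of period $T$. Let $H$ be the total demand in one period. Arc $a$ has travel time function $\phi_a(x)=\alpha_a+\beta_ax$ with $\alpha_a,\beta_a>0$, and we call $1/\beta_a$ its *capacity*. All quantities are extended periodically to the real line. The subscript $a$ is omitted when only one arc is involved.

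Let $\delta=T/N$, and let *slot* $t\in\mathbb Z$ stand for the instant $t\delta$. The demand of OD pair $k$ in slot $t$ is the integral of $h^k$ over $[t\delta,(t+1)\delta)$. The cars that enter an arc in one slot form a *cohort*. A *discrete loading* of an arc consists of $N$-periodic sequences of cohort sizes $u_t\ge0$, occupancies $x_t$ and integer travel times $s_t$ such that

$$x_t=\sum_{w:\;w<t\le w+s_w}u_w,\qquad s_t=\lceil\phi(x_t)/\delta\rceil .\tag{1}$$

In words, a car is counted in its exit slot but not in its entry slot, as in constraint (4) of [8]. The delay on the arc is $\sum_{t=0}^{N-1}u_t\phi(x_t)$.

DTDTA assigns the demand of each slot to paths and chooses a discrete loading of every arc so as to minimize the total delay. A car that leaves an arc in slot $t$ enters its next arc in slot $t$. Each arc also has a limit $M_a$ with $\phi_a(M_a)<T$, and the model requires $u_t\le M_a$ and $s_t\le\lceil\phi_a(M_a)/\delta\rceil$. Both requirements hold if $x_t\le M_a$ for all $t$. Because the network is acyclic, this path description is equivalent to the arc formulation in [8].

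Constraint (6) of [8] also permits $s_t=\phi(x_t)/\delta+1$ when the quotient is an integer. This affects none of our results. Our constructions satisfy (1), and our estimates for arbitrary solutions use only $0\le s_t\delta-\phi(x_t)\le\delta$.

Let $J_N$ be the optimal value of DTDTA, with $J_N=\infty$ if it is infeasible. The two bounding programs in [8] replace $\phi(x_t)$ in the objective by $(s_t-1)\delta$ and $s_t\delta$. Their values are within $\delta H|A|$ of $J_N$, so they behave like $J_N$ as $N\to\infty$.

For the continuous problem we use the periodic version of the model in [5]. A *continuous loading* of an arc consists of a locally integrable inflow rate $u\ge0$ and a bounded measurable occupancy $x$, both of period $T$, such that for all $t$

$$x(t)=\int_{\{w:\;w<t\le\tau(w)\}}u(w)\,dw,\qquad \tau(t)=t+\phi(x(t)).\tag{2}$$

Its delay is $\int_0^Tu\,\phi(x)\,dt$. The continuous problem splits each $h^k$ into path departure rates and chooses a continuous loading of every arc. A car that enters arc $a$ at time $t$ enters its next arc at time $\tau_a(t)$. Let $J^*$ be the infimum of the total delay, with $J^*=\infty$ if there is no solution. We impose neither FIFO nor the limits $M_a$ here. Doing so could only increase $J^*$.

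The first lemma is a quantitative form of Lemma 1 in [8] and uses the same monotone iteration.

**Lemma 1** *Let $u_t\ge0$ be $N$-periodic. If a positive integer $s$ satisfies $\phi(\sum_{w=t-s}^{t-1}u_w)\le s\delta$ for all $t$, then there is a discrete loading with these cohort sizes and with $s_t\le s$ for all $t$.*

*Proof* Given periodic travel times in $\{1,\dots,s\}$, compute occupancies from the first equation in (1) and new travel times from the second. This map is monotone and, by hypothesis, sends $\{1,\dots,s\}^N$ into itself. Its iterates from $(1,\dots,1)$ increase to a fixed point. □

The role of $1/\beta$ as a capacity is well known for horizons that start empty (see, e.g. [3]). The next lemma confirms it for every periodic continuous loading, whether or not FIFO holds. The proof adapts the division of time by successive exit times used in [5].

**Lemma 2** *A continuous loading with mean inflow rate $f$ satisfies $\beta f<1$, and its delay is at least*

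$$T\left(\alpha f+\frac{\alpha\beta f^2}{2(1-\beta f)}\right).$$

*Proof* Let $U$ be a primitive of $u$. Set $t_0=0$ and $t_{j+1}=\sup\{w:\tau(w)<t_j\}$, and let $m_j=U(t_j)-U(t_{j+1})$. The differences $t_j-t_{j+1}$ are bounded and are at least $\alpha$.

No car that enters after $t_{j+1}$ leaves before $t_j$. Hence

$$x(w)\ge U(w)-U(t_{j+1})\qquad\text{for }t_{j+1}<w\le t_j.\tag{3}$$

The cars entering in this interval therefore incur a delay of at least $\alpha m_j+\beta m_j^2/2$.

There are points $w\le t_{j+1}$ arbitrarily close to $t_{j+1}$, or equal to it, with $\tau(w)<t_j$. Applying (3) with index $j+1$ at these points gives $t_j-t_{j+1}\ge\alpha+\beta m_{j+1}$. With $\ell=-t_K$, summation over $0\le j<K$ yields

$$K\alpha\le(1-\beta f)\ell+O(1).$$

Letting $K\to\infty$ shows that $\beta f<1$ and $\liminf\ell/K\ge\alpha/(1-\beta f)$. By the Cauchy–Schwarz inequality, the delay of the cars entering in $(-\ell,0]$ is at least

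$$\alpha\,(f\ell+O(1))+\frac{\beta\,(f\ell+O(1))^2}{2K}.$$

Dividing by $\ell$ and letting $K\to\infty$ completes the proof. □

## 3 An error bound below capacity

Let $\bar h_i$ be the supremum of the total demand rate originating at node $i$. For an arc $a$ leaving $i$, define in topological order

$$\Lambda_a=\bar h_i+\sum_{a'\text{ entering }i}\Lambda_{a'} .$$

The *peak ratio* of the instance is $\theta=\max_a\beta_a\Lambda_a$.

To compare the two problems, regard each cohort as a point mass entering at time $t\delta$ and leaving at time $(t+s_t)\delta$. In either kind of loading, $x(t)$ is then defined for all real $t$ as the number of cars that enter before $t$ and leave at or after $t$. Let $U$ be a left-continuous cumulative inflow, which is determined up to a constant. Then $V=U-x$ is a cumulative outflow.

For any $t$ and $t'$, the difference $V(t)-U(t')$ is the number of cars that enter at or after $t'$ and leave before $t$, minus the number that enter before $t'$ and leave at or after $t$. The same holds for the cars of one path $p$, whose cumulative flows we denote by $U^p$ and $V^p$. We take $U=\sum_pU^p$. Below, $\|\cdot\|$ is the supremum norm.

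**Lemma 3** *Let $u$ be a periodic inflow rate with $0\le u\le\Lambda$, where $\rho=\beta\Lambda<1$.*

(a) *There is a unique continuous loading with inflow $u$. It satisfies $x\le\alpha\Lambda/(1-\rho)$, and $V$ and all $V^p$ are $\Lambda$-Lipschitz.*

(b) *If a discrete loading, marked by tildes, satisfies $\sum_p\|\tilde U^p-U^p\|\le\xi$, then*

$$\|\tilde x-x\|\le\frac{2\xi+\Lambda\delta}{1-\rho},\qquad \|\tilde V^p-V^p\|\le\xi+\rho\|\tilde x-x\|+\Lambda\delta .$$

*Proof* Let $X=\alpha\Lambda/(1-\rho)$. Let $\mathcal X$ be the set of continuous periodic functions $x$ such that $0\le x\le X$ and $U-x$ is nondecreasing and $\Lambda$-Lipschitz. This set is closed and contains the zero function. For $x\in\mathcal X$, put $\tau_x(t)=t+\phi(x(t))$. For $t<t'$,

$$\tau_x(t')-\tau_x(t)\ge(1-\rho)(t'-t)+\beta\,(U(t')-U(t)).$$

Thus $\tau_x$ is an increasing bijection of $\mathbb R$. Multiplying by $\Lambda$ and using $u\le\Lambda$ gives $\Lambda(\tau_x(t')-\tau_x(t))\ge U(t')-U(t)$. So $U\circ\tau_x^{-1}$ is nondecreasing and $\Lambda$-Lipschitz. (Similar bounds on the outflow rate are used in [10, 11].)

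Define $Fx=U-U\circ\tau_x^{-1}$. This function is periodic and $0\le Fx\le\Lambda\phi(X)=X$, so $Fx\in\mathcal X$. If $\|\tau_x-\tau_y\|\le\eta$, then $\tau_x^{-1}(t-\eta)\le\tau_y^{-1}(t)\le\tau_x^{-1}(t+\eta)$, and hence $\|Fx-Fy\|\le\Lambda\eta$. Therefore $\|Fx-Fy\|\le\rho\|x-y\|$. The fixed point of $F$ satisfies (2), with $V=U\circ\tau^{-1}$ and $V^p=U^p\circ\tau^{-1}$. The increments of $V^p$ do not exceed those of $V$. This proves (a) except for uniqueness.

For (b), let $\eta=\beta\|\tilde x-x\|+\delta$. A car entering the discrete loading at time $w$ leaves within $\eta$ of $\tau(w)$. The observation preceding the lemma gives

$$\tilde U^p(\tau^{-1}(t-\eta))\le\tilde V^p(t)\le\tilde U^p(\tau^{-1}(t+\eta)).$$

The outer terms are within $\xi$ of $V^p(t-\eta)$ and $V^p(t+\eta)$, respectively. Hence $\|\tilde V^p-V^p\|\le\xi+\Lambda\eta$. The same argument for the total flow gives $\|\tilde V-V\|\le\xi+\Lambda\eta$. Consequently,

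$$\|\tilde x-x\|\le2\xi+\rho\|\tilde x-x\|+\Lambda\delta,$$

which proves (b). Applied to a second continuous loading with $\xi=\delta=0$, this argument also proves uniqueness. □

**Theorem 1** *Assume that $\theta<1$ and that $M_a>\alpha_a\Lambda_a/(1-\beta_a\Lambda_a)$ for all $a\in A$. Then $J^*<\infty$, and there is a constant $C$, depending only on the instance, such that $|J_N-J^*|\le C\delta$ for all sufficiently large $N$.*

*Proof* Fix any splitting of the demand rates into path departure rates. Integrating them over each time step gives discrete path departures. Every choice of discrete path departures arises in this way, because $h^k$ can be split in constant proportions within each step.

Treat the arcs in topological order. By Lemma 3(a) and induction, the inflow and outflow rates of arc $a$ are at most $\Lambda_a$, and the departure rates determine a unique continuous solution.

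The discrete departures also admit a loading of all arcs if the limits $M_a$ are ignored. Indeed, at most $\Lambda_aT$ cars enter arc $a$ per period, so Lemma 1 applies when $s$ is a large multiple of $N$. Consider any such loading.

The discrete and continuous cumulative departures on each path differ by $O(\delta)$. Use the cumulative outflow of a path from one arc as its cumulative inflow to the next. Lemma 3(b) and induction then give $\|\tilde x_a-x_a\|=O(\delta)$ for every arc. The constants depend neither on the splitting nor on the discrete loading. In particular, $\tilde x_a\le M_a$ for large $N$.

By Fubini's theorem, the continuous delay is $\sum_a\int_0^Tx_a\,dt$. The discrete delay is within $\delta H|A|$ of $\sum_a\int_0^T\tilde x_a\,dt$. Thus every solution of either problem has a counterpart in the other whose delay differs by at most $C\delta$. □

## 4 Platoons on a periodic planning horizon

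This section shows what becomes possible once the inflow may exceed capacity. The idea is easiest to describe with rates.

Traffic enters the arc in bursts, each consisting of a *head*, a *core* and a *tail*. The head and the tail enter slightly faster than capacity, and each is spread out so that it leaves at capacity. A platoon leaves the arc just before the tail enters. The tail therefore travels faster than the head, and their exits overlap. During the overlap, the outflow rate is twice the capacity. If the core of the next burst enters at capacity during this time, the travel time falls at rate one and the whole core leaves at a single instant. This is the next platoon.

The pattern has to satisfy (1) exactly, including the rounding. For this purpose we alternate between two types of bursts.

Let $1/\varepsilon$ be a positive integer and let $\mu=1+\varepsilon$. For $i\in\{0,1\}$, write $i'=1-i$. Define recursively, for integers $t\ge0$,

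$$n_i(t)=\#\{0\le w<t:\sigma_i(w)<t\},\qquad g_i(t)=t-n_i(t),$$

$$\sigma_i(t)=t+i+\lfloor\mu\,g_{i'}(t)\rfloor .\tag{4}$$

Each sequence determines the increments of the other, much as in the self-describing sequences of [4].

**Lemma 4** *For $i=0,1$, the sequence $\sigma_i$ is strictly increasing and $\sigma_i(t)\ge t$. Moreover, $\sigma_i(t)=\mu t+o(t)$ and $n_i(t)=t/\mu+o(t)$.*

*Proof* Since $g_{i'}\ge0$, we have $\sigma_i(t)\ge t$. Thus $n_i(t)$ counts all terms of $\sigma_i$ that are below $t$. Call $t\ge 0$ a *gap* of $\sigma_i$ if it is not one of its terms.

Suppose both sequences are strictly increasing on $\{0,\dots,t\}$. Then $g_i(t+1)-g_i(t)$ equals 1 if $t$ is a gap of $\sigma_i$, and 0 otherwise. Accordingly, $\sigma_{i'}(t+1)-\sigma_{i'}(t)$ is 2 or 3 in the first case and 1 in the second. By induction, both sequences increase in steps of 1, 2 or 3.

The number 0 is a gap of $\sigma_1$. If $t$ is a gap of $\sigma_i$, then $\sigma_{i'}(t)+1>t$ is a gap of $\sigma_{i'}$. Hence both sequences have infinitely many gaps, and $g_i(t)\to\infty$.

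Put $W_i(t)=t-\mu n_i(t)$. By (4),

$$|\sigma_i(t)-\mu t-W_{i'}(t)|\le1.\tag{5}$$

For $n=n_i(t)$, the term $\sigma_i(n)$ is the first one that is at least $t$, so $t\le\sigma_i(n)\le t+2$. Applying (5) at $n$ gives

$$|W_i(t)-W_{i'}(t-g_i(t))|\le3 .$$

For any $K$, both $g_0$ and $g_1$ eventually exceed $K$. Iterating the last inequality therefore gives $|W_i(t)|\le3t/K+C_K$ for a constant $C_K$. Hence $W_i(t)=o(t)$. Together with (5), this proves both asymptotic formulas. □

**Lemma 5** *Let $T=2q$ for a positive integer $q$, let $0<\alpha<1$, and let*

$$0<m<\frac{\varepsilon}{2+3\varepsilon}\cdot\frac{1-\alpha}{\beta}.\tag{6}$$

*For all sufficiently large $N$, the arc has a discrete loading with the following properties.*

(a) *For all $t$, $u_t\le(1+2\varepsilon)\delta/\beta$ and $s_t\delta\le2$.*

(b) *There are $2q$ slots per period, called platoon slots, in each of which at least $m$ cars leave the arc. Consecutive platoon slots are $1+o(1)$ time units apart.*

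*Proof* Measure cars in units of $\delta/\beta$ and put $\hat\alpha=\alpha/\delta$. The second equation in (1) becomes $s_t=\lceil\hat\alpha+x_t\rceil$. We prescribe an entry slot and an exit slot for each cohort and then verify this equation.

*Step 1: parameters.* Let

$$d=\left\lfloor\frac{N+q}{2q}\right\rfloor,\qquad B=d-1+\varepsilon-\hat\alpha,$$

$$L=\left\lfloor\frac{B-\beta m/\delta}{2\mu}\right\rfloor,\qquad P=B-2\mu L.$$

Then $B=(1-\alpha)/\delta+O(1)$ and $\beta m/\delta\le P<\beta m/\delta+2\mu$. By (6), $L\to\infty$ and

$$\lim_{N\to\infty}\frac PL=\frac{2\mu\beta m}{1-\alpha-\beta m}<\varepsilon.\tag{7}$$

Let $S_i=\sigma_i(L)$, $S_-=\min\{S_0,S_1\}$, $S_+=\max\{S_0,S_1\}$ and $E=S_++L$. By Lemma 4, $S_\pm=\mu L+o(L)$.

Because $0\le N+q-2qd<2q$, there is a $2q$-periodic sequence $z_r\in\{0,1\}$ whose sum over one period is $N+q-2qd$. Burst $r\in\mathbb Z$ has *type* $i_r=r\bmod2$ and begins in slot $t_r$, where

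$$t_0=0,\qquad t_{r+1}=t_r+d-i_r+z_{r-1}.\tag{8}$$

Then $t_{r+2q}=t_r+N$. For large $N$,

$$E+2=(1+\mu)L+o(L)<2\mu L-1\le d-1\le t_{r+1}-t_r.\tag{9}$$

*Step 2: the bursts.* A cohort of burst $r$ has *position* $t$ and *target* $t'$ if it is to enter in slot $t_r+t$ and leave in slot $t_{r+1}+t'$. Table 1 describes a burst of type $i$. Its total size is $B+z_r$.

**Table 1** Composition of burst $r$ of type $i$

| Part | Positions | Size | Target |
|---|---|---|---|
| Head | $j$, for $0\le j<L$ | $\mu$ each | $\sigma_i(j)$ |
| Core | some positions in $[L,S_-)$ | $P$ in total | $S_i$ |
| Tail | $E-j$, for $0\le j<L$ | $\mu$ each | $E-1-\sigma_{i'}(j)$ |
| Last cohort | $E+1$ | $z_r$ | $E+1+i$ |

Head targets lie in $[0,S_+)$, core targets in $[S_-,S_+]$ and tail targets in $[L,E-1]$. All tail positions exceed $S_+$.

To place the core, let $k_i(t)$ be the number of head and tail cohorts of a type $i'$ burst whose targets are below $t$. Define

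$$\psi_i(t)=t+\mu L-\mu k_i(t),\qquad L\le t\le S_- .$$

At the left end,

$$\psi_i(L)=L+\mu g_{i'}(L)=\mu L+o(L).\tag{10}$$

At the right end, $k_i(S_-)$ includes $L-o(L)$ head cohorts. It includes tail cohort $j$ exactly when $\sigma_i(j)\ge E-S_-=L+o(L)$, which holds for $L-L/\mu+o(L)$ values of $j$. Hence $\psi_i(S_-)=L+o(L)$. By (7), $\psi_i(L)-\psi_i(S_-)>P$ for large $N$.

Let $L=\ell_0<\ell_1<\cdots$ be the successive positions at which $\psi_i$ attains a new strict minimum. At position $\ell_j$, place a core cohort of size $\psi_i(\ell_j)-\psi_i(\ell_{j+1})$. Stop when the total reaches $P$, reducing the final cohort if necessary.

Each integer is the target of at most one head cohort and one tail cohort. So $\psi_i$ falls by at most $2\mu-1=1+2\varepsilon$ in one step, and no core cohort is larger than this. The other cohorts obey the same bound.

*Step 3: verification.* Consider position $t\in[0,E+1]$ of burst $r$, and let $i=i_r$. Let $y(t)$ be the number of cars of burst $r$ with position below $t$, minus the number of cars of burst $r-1$ with target below $t$. By (9), burst $r-1$ has fully entered and all earlier bursts have left. The occupancy is therefore $B+z_{r-1}+y(t)$.

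For $y\in\varepsilon\mathbb Z$ we have $\lceil y+\varepsilon\rceil=\lfloor y\rfloor+1$. If $y(t)\in\varepsilon\mathbb Z$, the travel time required by (1) is thus $d+z_{r-1}+\lfloor y(t)\rfloor$. By (8), this corresponds to the target

$$t+i+\lfloor y(t)\rfloor.\tag{11}$$

We check that (11) agrees with Table 1. In each case $y(t)\in\varepsilon\mathbb Z$.

*Head.* At position $j<L$, only head cohorts of the previous burst have left, and there are $n_{i'}(j)$ of them. So $y(j)=\mu g_{i'}(j)$, and (11) equals $\sigma_i(j)$.

*Core.* At position $\ell_j$, the previous core has not left. The earlier cohorts of the present core have total size $\psi_i(L)-\psi_i(\ell_j)$. Hence $\ell_j+y(\ell_j)=\psi_i(L)$. By (10) and (4), the target (11) equals $\sigma_i(L)=S_i$.

*Tail.* At position $E-j$, a total of $B-\mu(j+1)$ cars of the present burst have entered. The previous head and core have left. Tail cohort $l$ of the previous burst is still counted exactly when $\sigma_i(l)<j$, and the previous last cohort is still counted. Therefore

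$$y(E-j)=\big(B-\mu(j+1)\big)-\big(B-\mu n_i(j)\big)=-\mu g_i(j)-1-\varepsilon .$$

Its floor is $-\lfloor\mu g_i(j)\rfloor-2$. So (11) equals $E-j+i-2-\lfloor\mu g_i(j)\rfloor=E-1-\sigma_{i'}(j)$.

*Last cohort.* Here $y(E+1)=B-B=0$, and (11) equals $E+1+i$.

In slots without inflow, define $s_t$ by (1). This changes no occupancy, so we have a discrete loading.

The occupancy never exceeds $2(B+1)$, and $\hat\alpha+B\le1/\delta+1/2$. Hence $s_t\le2/\delta-\hat\alpha+4\le2/\delta$ for large $N$. This completes (a).

The core of burst $r$ contains $P\delta/\beta\ge m$ cars in the original units. All of them leave in slot $t_{r+1}+S_{i_r}$. Since $S_0-S_1=o(1/\delta)$, (8) gives (b). □

Periodicity is essential in Lemma 5. The following proposition shows that a fixed horizon that starts empty admits no such platoons.

**Proposition 1** *Suppose that* (1) *holds without periodicity, that $u_t=0$ for $t<0$, and that $u_t\le\bar u$ for all $t$. Then at most $\delta/\beta+\bar uT/\alpha$ cars leave the arc in any slot $t\le N$.*

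*Proof* Use the units of the previous proof. Let $v_t$ be the outflow in slot $t$, so that $x_{t+1}=x_t+u_t-v_t$. Let $Q(n)$ be the maximum of $\sum_{t\in I}(v_t-1)$ over all finite intervals $I$ of slots not exceeding $n$, including the empty interval. Then $Q(n)=0$ for $n<\hat\alpha$.

Take such an interval $I$ in which some car leaves. Let $w\le w'$ be the first and last entry slots of the cars that leave in $I$. Then

$$|I|-1\ge(w'+s_{w'})-(w+s_w)\ge\sum_{t=w}^{w'-1}(1+u_t-v_t)-1 .$$

Consequently,

$$\sum_{t\in I}v_t\le\sum_{t=w}^{w'}u_t\le\bar u+|I|+\sum_{t=w}^{w'-1}(v_t-1).$$

Because $w'\le n-\hat\alpha$, we obtain $Q(n)\le\bar u+Q(n-\hat\alpha)$. Hence $v_t-1\le Q(N)\le\bar uT/\alpha$. □

By induction in topological order, all cohorts in an acyclic network that starts empty have size $O(\delta)$ throughout a fixed horizon.

## 5 Lower bounds on the discretization error

We say that an instance has a property *robustly* if, for some $\eta>0$, the property survives every perturbation of the following kind. Each $\alpha_a$, $\beta_a$ and $M_a$ changes by at most $\eta$, and the demand rate changes by a measurable periodic function of absolute value at most $\eta$.

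Let $G_n$ be the network with two parallel arcs $a$ and $b$ from node 1 to node 2, and two routes from node 2 to node 3. One route is a single arc $c$. The other is a chain of $n$ arcs with a common travel time function $\phi_e$. In particular, $G_1$ consists of two copies of the two-arc network of [8] in series. The only OD pair is $(1,3)$, and its demand rate is 1. Let

$$\phi_a(x)=\tfrac12+(1+3\varepsilon)x,\qquad \phi_b(x)=\tfrac12+\tfrac14x,$$

$$\phi_c(x)=\alpha_c+\beta_cx,\qquad \phi_e(x)=\tfrac12+\beta_ex.$$

Put $m=\varepsilon/50$, which satisfies (6) for arc $a$. Throughout this section, the limit $M$ of each arc is defined by $\phi(M)=T/2$.

**Lemma 6** *Suppose that $D>0$ satisfies*

$$\alpha_c+\beta_c\big((1-m)D+3\big)<D,\tag{12}$$

*and let $T=2q$ for an integer $q>\max\{2,D+1,\phi_e(m)\}$. Then*

$$\limsup_{N\to\infty}J_N/T\le2+mn/2+(1-m)D .$$

*After a perturbation of sufficiently small size $\eta$, the same bound holds up to $O(\eta)$.*

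*Proof* Load arc $a$ as in Lemma 5. This requires at most $\delta(1+2\varepsilon)/(1+3\varepsilon)$ cars per slot, which is less than the demand. Send the other cars over $b$, where Lemma 1 applies with $s=\lceil1/\delta\rceil$. Every car then reaches node 2 within two time units.

In each platoon slot, send exactly $m$ cars into the chain. Platoons are $1+o(1)$ time units apart. Each one therefore finds the first arc empty and crosses it in $\lceil1/(2\delta)\rceil$ slots. The spacing is preserved, so the same happens on every arc of the chain. In all, $mT$ cars per period use the chain, and each incurs a delay of $n/2$ on it.

Send the remaining cars over $c$, and let $s=\lceil D/\delta\rceil$. In any $s$ consecutive slots, at most $D+\delta+2$ cars reach node 2. For large $N$, these slots include at least $D-2$ platoon slots. The number of cars entering $c$ in them is thus at most

$$D+\delta+2-m(D-2)<(1-m)D+3.$$

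By (12) and Lemma 1, arc $c$ has a loading with travel times at most $D+\delta$. The choice of $q$ ensures that all limits are respected. Adding the delays gives the stated bound.

Each condition on the data used above, including (6) and (12), holds with a margin independent of $N$. The construction therefore applies with the same $m$ and $D$ after a small perturbation, and the delay bound changes by $O(\eta)$. □

The next theorem shows that the constant 1 in Theorem 1 cannot be increased.

**Theorem 2** *For every $\theta_0>1$, there is an instance with one OD pair and constant demand that robustly satisfies $\theta<\theta_0$, $J^*<\infty$ and*

$$\limsup_{N\to\infty}J_N\le J^*-T/2 .$$

*Proof* Choose $\varepsilon$ with $1+3\varepsilon<\theta_0$. Let

$$\Delta=5/m,\qquad n=\lceil2\Delta^2\rceil,\qquad \alpha_c=n/2+\Delta,$$

$$D=\alpha_c+1,\qquad \beta_c=1/(D+3),\qquad \beta_e=1/2,$$

and choose $T$ as in Lemma 6. We have $\Lambda=1$ on $a$ and $b$, and $\Lambda=2$ on all other arcs. Hence $\theta=1+3\varepsilon$. Condition (12) holds, and Lemma 6 gives

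$$\limsup J_N/T\le n/2+\Delta+3-m\Delta=\alpha_c-2 .$$

By Lemma 3(a), sending all cars over $b$ and $c$ is feasible in continuous time. Now take any continuous solution, and let $f$ be its mean flow rate on the chain. By Lemma 2, its delay divided by $T$ is at least

$$n\left(\frac f2+\frac{f^2}8\right)+(1-f)\alpha_c=\alpha_c-\Delta f+\frac{nf^2}8\ge\alpha_c-\frac{2\Delta^2}n\ge\alpha_c-1 .$$

A small perturbation preserves continuous feasibility, and it changes $\theta$ and both bounds by $O(\eta)$. □

The relative error in this example is small. When $\theta$ is unrestricted, four arcs suffice to make it arbitrarily large. The platoons then supply capacity that the continuous problem lacks.

**Theorem 3** *Consider the four-arc network $G_1$ with one OD pair and constant demand.*

(a) *For every $R>0$, there is an instance that robustly satisfies $R\limsup J_N<J^*<\infty$.*

(b) *There is an instance that robustly satisfies $\limsup J_N<\infty$ and $J^*=\infty$.*

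*Proof* Let $\varepsilon=1$, $\alpha_c=1$ and $D=10/m$. If $\beta_c\le1+m/2$, the left side of (12) is at most

$$1+(1-m/2)D+3\beta_c=D-4+3\beta_c<D.$$

Whatever the value of $\beta_e$, choosing $T$ as in Lemma 6 gives $\limsup J_N/T\le D-8+m/2$. Hence $\limsup J_N<DT$ robustly.

For (a), take $\beta_c=1-\zeta$ and $\beta_e=1/\zeta$ with $0<\zeta<1$. By Lemma 3(a), sending all cars over $b$ and $c$ is feasible in continuous time. In any continuous solution, Lemma 2 shows that the mean flow rate on the chain is below $\zeta$. The mean flow rate $f$ on $c$ thus exceeds $1-\zeta$, and $1-\beta_cf<2\zeta$. Lemma 2 now yields

$$J^*/T\ge\frac{(1-\zeta)^3}{4\zeta}.$$

This exceeds $RD$ for small $\zeta$. With $\zeta$ fixed, this strict inequality and continuous feasibility both survive small perturbations.

For (b), take $\beta_c=1+m/2$ and $\beta_e=4/m$. Then $1/\beta_c+1/\beta_e<1$, so the mean demand robustly exceeds the total capacity from node 2 to node 3. By Lemma 2, there is no continuous solution. □

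In Theorem 3(b) the demand exceeds the capacity only slightly. A second OD pair can supply the heads and tails of the bursts, and the excess then becomes arbitrarily large.

**Theorem 4** *For every positive integer $K$, there is an instance with three nodes, $2K+2$ arcs and two constant demands with the following properties. The demand that must cross a certain cut is $\frac15(40/39)^K$ times the capacity of that cut, and DTDTA is feasible for all sufficiently large $N$.*

*Proof* Let $\omega=(39/40)^K$. Arcs $a_1,\dots,a_K,b$ lead from node 1 to node 2, and arcs $e_1,\dots,e_K,c$ lead from node 2 to node 3. Their travel times are

$$\phi_{a_l}(x)=\tfrac12+x,\qquad \phi_b(x)=\tfrac12+\frac{x}{4(3K+1)},$$

$$\phi_{e_l}(x)=\tfrac12+\frac{Kx}{\omega},\qquad \phi_c(x)=\tfrac12+\frac{x}{4\omega}.$$

*Through* cars travel from 1 to 3 at rate 1, and *local* cars travel from 1 to 2 at rate $3K$. Let $T=2q$ for an integer $q>2+K/\omega$. The arcs entering node 3 have total capacity $5\omega$, which gives the stated ratio.

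Take the loading of Lemma 5 with $\alpha=1/2$, $\beta=1$, $\varepsilon=1$ and $m=1/12$. Its cohorts contain at most $3\delta$ cars. Except possibly for the final one in each burst, its core cohorts contain $\delta$, $2\delta$ or $3\delta$ cars. Call a slot *covered* if a core cohort of at least $\delta$ cars enters in it. Each burst covers at least $1/(36\delta)-1$ slots. For large $N$, at least a fraction $1/40$ of all slots is therefore covered.

A cyclic shift of a discrete loading is again a discrete loading. By averaging over the $N$ shifts, some shift covers at least a fraction $1/40$ of any given set of slots. Choose shifts for $a_1,\dots,a_K$ one after another in this way. At most $\omega N$ slots per period remain uncovered.

In each covered slot, put all $\delta$ through cars into one core cohort that covers the slot. Fill the rest of every cohort on $a_1,\dots,a_K$ with local cars. This needs at most $3K\delta$ of them per slot. Send all other cars over $b$, where Lemma 1 applies with $s=\lceil1/\delta\rceil$.

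The through cars on $a_l$ leave it only in its platoon slots, in groups of size less than 1. Send them over $e_l$. Each group finds that arc empty, so its occupancy stays below 1 and within its limit.

At most $\omega T$ through cars per period use $b$. Send them over $c$. Since $\phi_c(\omega T)=1/2+T/4<T/2$, Lemma 1 applies with $s=\lfloor N/2\rfloor$ for large $N$. All travel times are at most $T/2$, so the solution is feasible. □

The loadings in Lemma 5 violate FIFO, and it is natural to add the optional FIFO constraints of [8]. In our notation these require $s_{t+1}\ge s_t-1$ for all $t$. They do not restore convergence. The reason is elementary and, unlike the preceding examples, does not depend on periodicity.

**Proposition 2** *For every $R\ge6$, there is an instance with two parallel arcs in which the continuous problem has a FIFO solution with delay 16. For every $\delta\le1/2$, DTDTA with the FIFO constraints is feasible and has optimal value at least $R$.*

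*Proof* Let $T=4R$, $\phi_a(x)=2+x$ and $\phi_b(x)=R+x/8$. The demand rate is 4 on $[0,1)$ and 0 on $[1,T)$.

In continuous time, send all cars over $a$. A car entering at $t\in[0,1)$ leaves at $2+5t$. The occupancy never falls faster than at rate $4/5$, so $\tau$ is increasing. The delay is $\int_0^14(2+4t)\,dt=16$.

In any discrete solution $s_t\le N$, so the occupancy of $a$ is at most 4. A nonempty cohort $u_t$ with $0\le t<N$ thus leaves $a$ in a slot $t'$ with $2\le t'\delta\le7+\delta$. No car enters in that slot, so $x_{t'+1}\le x_{t'}-u_t$. The FIFO constraint gives

$$\phi_a(x_{t'+1})\ge(s_{t'+1}-1)\delta\ge(s_{t'}-2)\delta\ge\phi_a(x_{t'})-2\delta .$$

Hence $u_t\le2\delta$. At most $2+2\delta\le3$ of the four units of demand use $a$, and the rest incur a delay of at least $R$.

Finally, sending all cars over $b$ is feasible. All cohorts enter before any leaves, so they leave in distinct slots. Thus $\phi_b$ falls by at most $\delta/2$ per slot, and the FIFO constraints hold. □

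## 6 Numerical illustration

Table 2 shows the pattern of Table 1 on a scale small enough to check by hand. Here $\delta=1$, $T=49$ and $\phi(x)=2+x$. The bursts use $\varepsilon=1$, $L=5$, $P=3$ and $z_r=0$. Slots that are not listed have no inflow, and exit slots are reduced modulo 49. Every row satisfies (1).

**Table 2** A periodic loading with two bursts

| Part | Slot | Inflow | Occupancy | Exit | Slot | Inflow | Occupancy | Exit |
|---|---|---|---|---|---|---|---|---|
| Head | 0 | 2 | 23 | 25 | 25 | 2 | 23 | 1 |
| | 1 | 2 | 25 | 28 | 26 | 2 | 23 | 2 |
| | 2 | 2 | 25 | 29 | 27 | 2 | 25 | 5 |
| | 3 | 2 | 25 | 30 | 28 | 2 | 27 | 8 |
| | 4 | 2 | 27 | 33 | 29 | 2 | 27 | 9 |
| Core | 5 | 1 | 29 | **36** | 30 | 1 | 27 | **10** |
| | 6 | 1 | 28 | **36** | 31 | 1 | 26 | **10** |
| | 9 | 1 | 25 | **36** | 32 | 1 | 25 | **10** |
| Tail | 12 | 2 | 17 | 31 | 37 | 2 | 17 | 7 |
| | 13 | 2 | 17 | 32 | 38 | 2 | 19 | 10 |
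| | 14 | 2 | 19 | 35 | 39 | 2 | 19 | 11 |
| | 15 | 2 | 21 | 38 | 40 | 2 | 19 | 12 |
| | 16 | 2 | 21 | 39 | 41 | 2 | 21 | 15 |

In each burst, the three core cohorts leave together. In Lemma 5, the number of cohorts that leave together grows in proportion to $1/\delta$, which is why refining the step does not remove the platoons.

## 7 Conclusion

This paper compares DTDTA with its continuous-time counterpart on acyclic networks with linear travel times. When the peak ratio is below one and the occupancy limits are large enough, DTDTA and its two bounding programs approximate the continuous optimum to within $O(\delta)$. No larger threshold guarantees convergence. Above one, a periodic horizon admits self-sustaining platoons that the system optimum can exploit. For unrestricted peak ratios, the resulting errors in delay and in throughput are unbounded. The threshold is sharp in the worst case only, and we do not claim that every instance above it fails to converge. The boundary case $\theta=1$ and networks with cycles remain open.

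## References

1. Carey, M., Ge, Y.E.: Convergence of a discretised travel-time model. Transport. Sci. **39**(1), 25–38 (2005)
2. Carey, M., Ge, Y.E.: Retaining desirable properties in discretising a travel-time model. Transport. Res. B **41**, 540–553 (2007)
3. Carey, M., McCartney, M.: Behaviour of a whole-link travel time model used in dynamic traffic assignment. Transport. Res. B **36**, 83–95 (2002)
4. Cloitre, B., Sloane, N.J.A., Vandermast, M.J.: Numerical analogues of Aronson's sequence. J. Integer Seq. **6**, Article 03.2.2 (2003)
5. Friesz, T.L., Bernstein, D., Smith, T.E., Tobin, R.L., Wie, B.W.: A variational inequality formulation of the dynamic network user equilibrium problem. Oper. Res. **41**(1), 179–191 (1993)
6. Han, K., Friesz, T.L.: Continuity of the effective delay operator for networks based on the link delay model. Netw. Spatial Econ. **17** (2017). arXiv:1211.4621
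7. Long, J., Gao, Z., Szeto, W.Y.: Discretised link travel time models based on cumulative flows: formulations and properties. Transport. Res. B **45**, 232–254 (2011)
8. Nahapetyan, A., Lawphongpanich, S.: Discrete-time dynamic traffic assignment models with periodic planning horizon: system optimum. J. Global Optim. **38**, 41–60 (2007)
9. Sering, L., Vargas Koch, L., Ziemke, T.: Convergence of a packet routing model to flows over time. Math. Oper. Res. **48**(3), 1741–1766 (2023)
10. Xu, Y.W., Wu, J.H., Florian, M., Marcotte, P., Zhu, D.L.: Advances in the continuous dynamic network loading problem. Transport. Sci. **33**(4), 341–353 (1999)
11. Zhu, D., Marcotte, P.: On the existence of solutions to the dynamic user equilibrium problem. Transport. Sci. **34**(4), 402–414 (2000)
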